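\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\SC}{\operatorname{SC}}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\CMP}{\mathsf{CMP}}
\newcommand{\PM}{\mathsf{PM}}
\newcommand{\NV}{\mathsf{NV}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\hf}{\widehat f}

\title{Coalition Gains in Learning-Augmented Facility Location\\ with $\ell_p$ Distances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The coordinate-wise median with predictions (CMP) is strategyproof, and its consistency and robustness under $\ell_p$ distances are bounded independently of the dimension $d$.
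We ask whether its resistance to collusion is also dimension-independent.
The \emph{coalition gain} of a mechanism is the largest factor by which a group can reduce the cost of every one of its members by misreporting.

First, we determine the gain of CMP for every $p$, dimension, and coalition size.
For $1<p<\infty$ and unrestricted coalitions it is $\bigl(1+(d-1)^{1/(p-1)}\bigr)^{(p-1)/p}$, whatever the confidence in the prediction.
In Euclidean space this equals $\sqrt d$, and no deterministic anonymous strategyproof mechanism with finite robustness does better.
Second, we drop exact strategyproofness and show that, in the plane, the best robustness compatible with gain $\gamma\ge2$ is $1+\Theta(\gamma^{-\min\{p,2\}})$ for $1<p<\infty$.
Third, we show that this relaxation removes the dependence on the dimension.
Every metric space with compact closed balls admits a deterministic anonymous mechanism whose approximation ratio and coalition gain are both at most $9$.
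With larger absolute constants, the mechanism is also $1$-consistent.
\end{abstract}

\section{Introduction}

In mechanism design without money, a planner gives up some efficiency so that agents have no reason to lie \cite{PT13}.
The usual requirement, strategyproofness, protects against one agent acting alone.
Agents who choose a common outcome may also coordinate their reports, and it is then important to know how much they can gain.

\paragraph{Strategyproof Facility Location.}
In the single-facility problem, agents report points, the planner selects a point, and each agent pays her distance to it.
The planner wants the total distance to be small.
On a line the median is optimal, and no group can misreport to the benefit of all its members \cite{Mou80,PT13}.
In $\R^d$, the coordinate-wise median (CM) is still strategyproof.
Gravin and Jia \cite{GJ25} showed that its approximation ratio is at most $3$ for every $d$ and every $\ell_p$ distance.

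\paragraph{Learning-Augmented Facility Location.}
Agrawal et al.\ \cite{ABGOT22} supplied the planner with a prediction of an optimal location and introduced CMP, which biases each coordinate median toward that prediction.
Chan, Lin, and Wang \cite{CLW26} determined its consistency and robustness for all $\ell_p$ distances, exactly in the plane and asymptotically in high dimensions.
Both stay bounded as $d$ grows.
Their analysis rests on the fact that, in each coordinate, a constant fraction of the agents oppose any move away from the output.

\paragraph{Manipulation by Coalitions.}
Within a coalition, it is enough for a single member to give way in each coordinate.
Members can therefore trade votes, each conceding one coordinate and benefiting in the others.
Some profitable collusion is unavoidable.
In a strictly convex space of dimension at least two, every deterministic unanimous group-strategyproof mechanism is a dictatorship \cite{BLL11,TYZ20}, whose ratio on $n$ agents is $n-1$.
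This theorem does not say whether the profit must be large, which leads to our question.

\begin{quote}
\emph{By what factor can a coalition reduce its members' costs under CMP, and can a deterministic mechanism with bounded robustness keep this factor independent of the dimension?}
\end{quote}

\subsection{Our Contributions}

A mechanism has gain at most $\gamma$ if no misreport improves every member of a coalition by a factor greater than $\gamma$.
Gain $1$ is group strategyproofness.

\paragraph{Exact Bounds for Strategyproof Mechanisms.}
Against coalitions of at most $k$ agents, the gain of CMP is exactly $G_p(\min\{k,d\})$, where
\begin{equation}\label{eq:G}
 G_p(m)=\Bigl(1+(m-1)^{\frac1{p-1}}\Bigr)^{\frac{p-1}{p}}\quad\text{for }1<p<\infty,
\end{equation}
$G_1(m)=\max\{1,m-1\}$, and $G_\infty(m)=\min\{m,2\}$ (Theorem~\ref{thm:cmp}).
The gain thus grows as $d^{1/p}$, fastest at $p=1$, where CM has optimal social cost.
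For $p=2$, the value $\sqrt{\min\{k,d\}}$ is the least possible among anonymous strategyproof mechanisms with finite robustness (Theorem~\ref{thm:sp}).
This last result uses structural theorems of Jia \cite{Jia26}.

\paragraph{Tight Bounds in Two Dimensions.}
We next require only bounded gain, so a single agent may also benefit by a bounded factor.
For $1<p<\infty$, the best robustness in the plane at gain $\gamma\ge2$ is $1+\Theta(\gamma^{-\min\{p,2\}})$ (Theorem~\ref{thm:plane}).
The mechanism minimizes the social cost in a polygonal norm.
In the Euclidean plane, the square gives CM, and the hexagon gives ratio $2/\sqrt3$ with gain at most $2$.
The lower bound applies to all deterministic mechanisms.

\paragraph{Dimension-Independent Bounds.}
Our main result is an anonymous mechanism with gain at most $9$ and robustness at most $9$ in every metric space whose closed balls are compact (Theorem~\ref{thm:net}).
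This covers every $\ell_p(\R^d)$ and every finite network.
Other parameters give consistency $1$, gain at most $30$, and robustness at most $55$.
The mechanism holds approval votes on nested nets and selects a point approved by a majority at the finest possible scale.
An agent very close to a net point approves no other point at that scale, which limits what agents near an outcome can achieve by lying.
Together with Theorem~\ref{thm:sp}, this shows that the factor $\sqrt d$ for anonymous mechanisms comes from insisting on exact strategyproofness.

\subsection{Additional Related Work}

\paragraph{Exact Incentive Constraints.}
Jia \cite{Jia26} proved that CM has the best ratio among anonymous strategyproof mechanisms in every Euclidean dimension.
On networks, Schummer and Vohra \cite{SV02} showed that strategyproof onto rules have a dictator on the cycles.
A random dictator has ratio below $2$ in any metric space \cite{AFPT09}, and each of its realizations is group strategyproof.
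Our question therefore concerns deterministic mechanisms.

\paragraph{Approximate Incentive Constraints.}
Our measure is the cost version of the $\lambda$-group strategyproofness of Oomine, Shurbevski, and Nagamochi \cite{OSN17}, who studied an obnoxious facility on a line.
Sui and Boutilier \cite{SB15} considered additive gains, which are unbounded for coalitions under multi-dimensional medians.
Fullerton, Hu, and Plaxton \cite{FHP25} used a multiplicative relaxation for individual agents in two-facility location.
We know of no earlier deterministic single-facility mechanism with constant ratio and constant gain in all Euclidean dimensions, or on all networks.

\paragraph{Techniques.}
Our analysis of CMP reuses the orthant inequality of \cite{GJ25,CLW26}, and our planar lower bound uses the three-location instances of \cite{ABGOT22,CLW26}.
Polygonal norms are classical in location theory \cite{WW85}, and our exchange argument resembles the proximity proof of Cook et al.\ \cite{CGST86}.
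Nested nets come from proximity search \cite{KL04}, and locating a small ball that contains a majority is a standard step in robust estimation \cite{HS16}.

\section{Preliminaries}

\subsection{Settings}

Let $(X,\rho)$ be a \emph{proper} metric space, meaning that its closed balls $B(y,r)$ are compact.
Until Section~\ref{sec:net}, $X$ is $\ell_p(\R^d)$ and $\rho(x,y)=\|x-y\|_p$.
For $1<p<\infty$, put $q=p/(p-1)$.
For a profile $\bx=(x_1,\dots,x_n)\in X^n$, let
\[
 \SC(\bx,y)=\sum_{i=1}^n\rho(x_i,y),\qquad \OPT(\bx)=\min_{y\in X}\SC(\bx,y).
\]

All mechanisms are deterministic.
A mechanism $M$ maps a profile of any finite size and a prediction $\hf\in X$ to a point $M(\bx,\hf)\in X$.
The prediction does not depend on the reports.
The mechanism is \emph{anonymous} if it ignores the order of the reports, and \emph{unanimous} if it returns $a$ when all reports equal $a$.
It is \emph{$\beta$-robust} if its social cost is always at most $\beta\OPT(\bx)$.
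It is \emph{$\alpha$-consistent} if its social cost is at most $\alpha\OPT(\bx)$ whenever $\hf$ is optimal.
Finite robustness implies unanimity.

\begin{definition}[Coalition Gain]
The \emph{$k$-gain} $\gamma_k(M)$ is the least $\gamma\ge1$ with the following property, and is infinite if there is none.
For every prediction $\hf$, every nonempty set $S$ of at most $k$ agents, and all profiles $\bx,\bx'$ that agree outside $S$, some $i\in S$ satisfies
\[
 \rho\bigl(x_i,M(\bx,\hf)\bigr)\le\gamma\,\rho\bigl(x_i,M(\bx',\hf)\bigr).
\]
The \emph{gain} of $M$ is $\sup_k\gamma_k(M)$.
The mechanism is \emph{strategyproof} if $\gamma_1(M)=1$.
\end{definition}

We call the agents in $S$ \emph{members} and the others \emph{outsiders}.
In each upper-bound proof, $y=M(\bx,\hf)$ is the truthful output and $z=M(\bx',\hf)$ is the manipulated output.
We may always assume that $y\ne z$.

\subsection{CMP Mechanism}

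\begin{definition}[CMP \cite{ABGOT22,CLW26}]
Fix $c\in[0,1)$.
Give each report weight one and the prediction weight $cn$.
Coordinate $j$ of $\CMP_c(\bx,\hf)$ is the least $t$ such that the points with $j$-th coordinate at most $t$ have total weight at least $(1+c)n/2$.
\end{definition}

This mechanism is anonymous and strategyproof, and it has finite robustness \cite{CLW26}.
The case $c=0$ is CM.

\section{Exact Bounds for Strategyproof Mechanisms}

\begin{theorem}\label{thm:cmp}
For all $p\in[1,\infty]$, $c\in[0,1)$, and $k,d\ge1$, we have $\gamma_k(\CMP_c)=G_p(\min\{k,d\})$ in $\ell_p(\R^d)$.
\end{theorem}

\begin{theorem}\label{thm:sp}
Every anonymous strategyproof mechanism $M$ in $\ell_2(\R^d)$ with finite robustness satisfies $\gamma_k(M)\ge\sqrt{\min\{k,d\}}$ for every $k$.
\end{theorem}

Throughout this section, $m=\min\{k,d\}$.
We first find a member who opposes a large part of the coalition's move.
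We then give one construction that yields both lower bounds.

\subsection{Upper Bounds}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:cmp}]
Translate all points so that $y=0$.
We claim that for each $j$ with $z_j\ne0$, some member has $x_{ij}z_j\le0$.
If $z_j>0$ and all members have $x_{ij}>0$, the outsiders and the prediction already supply the threshold weight on $(-\infty,0]$.
This forces $z_j\le0$, a contradiction.
If $z_j<0$ and all members have $x_{ij}<0$, let $t<0$ be the largest of $z_j$ and these $x_{ij}$.
The truthful weight on $(-\infty,t]$ is at least the manipulated weight, which reaches the threshold.
Then $y_j\le t<0$, again a contradiction.

Assign each coordinate in the support of $z$ to one such member.
At most $m$ members receive coordinates.
Let $1<p<\infty$, and write $z_J$ for $z$ with the coordinates outside $J$ set to zero.
Some member $i$ receives a set $J$ with $\|z_J\|_p^p\ge\|z\|_p^p/m$, and hence
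\[
 \|z_{J^c}\|_p\le(m-1)^{1/p}\|z_J\|_p.
\]
Put $T=\|x_i-z_{J^c}\|_p$.
For $j\in J$ we have $|x_{ij}-z_j|^p\ge|x_{ij}|^p+|z_j|^p$, so $\|x_i-z\|_p^p\ge T^p+\|z_J\|_p^p$.
The triangle inequality and H\"older's inequality now give
\[
 \|x_i\|_p\le T+(m-1)^{1/p}\|z_J\|_p
 \le\bigl(1+(m-1)^{q/p}\bigr)^{1/q}\bigl(T^p+\|z_J\|_p^p\bigr)^{1/p}
 \le G_p(m)\|x_i-z\|_p.
\]
The outputs do not depend on $p$, and \eqref{eq:G} tends to $G_1(m)$ and $G_\infty(m)$ at the endpoints.
Taking limits in $\min_{i\in S}\bigl(\|x_i\|_p-G_p(m)\|x_i-z\|_p\bigr)\le0$ proves the two remaining cases.
\end{proof}

\subsection{Tightness}

Both lower bounds are trivial for $m=1$, so assume $m\ge2$.

\begin{lemma}[Vote trading]\label{lem:trade}
Let $z=e_1+\dots+e_m$, and let $r_1,\dots,r_m$ be integers with $1\le r_j\le n-m+1$.
There is a nonnegative profile of $n$ agents, supported on the first $m$ coordinates, with the following properties for $S=\{1,\dots,m\}$.
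\begin{enumerate}
\item In each coordinate $j\le m$, exactly $r_j$ values are zero.
\item If all members report $z$, then $r_j-1$ of these values are zero and the rest are one.
\item Every member satisfies $\|x_i\|_p=G_p(m)\|x_i-z\|_p>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put member $i$ at $t(z-e_i)$, where $t\ge1$ is chosen below.
In coordinate $j\le m$, give $r_j-1$ outsiders the value zero and the other outsiders the value one.
The first two properties follow.
For $1<p<\infty$, put $b=(m-1)^{1/p}$ and $t=1+b^{-q}$.
Then
\[
 \|x_i\|_p=b(1+b^{-q}),\qquad \|x_i-z\|_p^p=1+b^{p-pq}=1+b^{-q},
\]
so the ratio of the two distances is $b(1+b^{-q})^{1/q}=G_p(m)$.
For $p=1$ take $t=1$, and for $p=\infty$ take $t=2$.
\end{proof}

\begin{proof}[Proof of tightness in Theorem~\ref{thm:cmp}]
Since $c<1$, we have $r=\lceil(1+c)n/2\rceil\le n-m+1$ for large $n$.
Apply Lemma~\ref{lem:trade} with every $r_j=r$, and use the prediction $z$.
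The truthful output is $0$ and the manipulated output is $z$.
\end{proof}

For Theorem~\ref{thm:sp} we need the following results.

\begin{proposition}[Jia {\cite[Proposition~2.2, Theorems~7.1 and~7.3]{Jia26}}]\label{prop:jia}
Let $n\ge3$, and let $g:(\R^d)^n\to\R^d$ be unanimous and strategyproof for Euclidean distances.
\begin{enumerate}
\item With the other reports fixed, $g$ maps each agent's report to its nearest point in a closed convex set, called her menu.
\item Suppose that $g$ is also anonymous, commutes with translations, and has only bounded menus.
Then there are an orthonormal basis and ranks $r_1,\dots,r_d$ such that, in this basis, $g$ always selects the $r_j$-th smallest value in coordinate $j$.
\end{enumerate}
\end{proposition}

A mechanism with a fixed prediction need not commute with translations.
Jia removes this assumption while preserving the approximation ratio.
We must preserve the gain as well, so we give the reduction in full.

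\begin{proof}[Proof of Theorem~\ref{thm:sp}]
Let $M$ be $\beta$-robust, and assume that $\gamma=\gamma_k(M)$ is finite.
Fix a prediction and a population size $n\ge m(\beta+1)$, and let $g$ be the resulting map.
For $y\in\R^d$, define
\[
 C_y=\{\bv\in(\R^d)^n: g(y+\bv)=y\},
\]
where $y$ is added to every report.
By the first part of Proposition~\ref{prop:jia}, $g$ is $1$-Lipschitz in each report.
Moreover, moving a report along its ray from the output leaves the output unchanged.
Thus each $C_y$ is a cone containing $0$, and $\{(y,\bv):\bv\in C_y\}$ is closed.

It follows that $y\mapsto\operatorname{dist}(\bv,C_y)$ is lower semicontinuous for every $\bv$.
By Baire's theorem, these functions have a common continuity point $y_0$ as $\bv$ ranges over the rational vectors.
They are $1$-Lipschitz in $\bv$, so $y_0$ is a continuity point for every $\bv$.

The maps $g_t(\bx)=(g(y_0+t\bx)-y_0)/t$ are uniformly Lipschitz and vanish at $0$.
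Along some sequence $t\downarrow0$, they converge locally uniformly to a map $\bar g$.
Anonymity, unanimity, strategyproofness, $\beta$-robustness, and the bound $\gamma$ on the $k$-gain all pass to $g_t$ and to the limit.
We claim that
\begin{equation}\label{eq:cone}
 \bar g(\bx)=y\quad\Longleftrightarrow\quad \bx-y\in C_{y_0}.
\end{equation}
If $y_t=g_t(\bx)\to y$, then $\bx-y_t\in C_{y_0+ty_t}$, and closedness gives $\bx-y\in C_{y_0}$.
Conversely, if $\bx-y\in C_{y_0}$, the choice of $y_0$ gives $\bv_t\in C_{y_0+ty}$ with $\bv_t\to\bx-y$.
Then $g_t(y+\bv_t)=y$, so $\bar g(\bx)=y$.
By \eqref{eq:cone}, $\bar g$ commutes with translations.

If $y$ is in agent $i$'s menu under $\bar g$, she obtains it by reporting $y$.
Comparing this output with a facility at the origin gives
\[
 \sum_{l\ne i}\|x_l-y\|_2\le\beta\Bigl(\|y\|_2+\sum_{l\ne i}\|x_l\|_2\Bigr).
\]
Since $n-1>\beta$, her menu is bounded.
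The second part of Proposition~\ref{prop:jia} therefore applies to $\bar g$.
We work in the basis it provides.

Place $r_j-1$ agents at $0$ and the others at $e_j$.
The output is $e_j$, so robustness gives $r_j-1\le\beta(n-r_j+1)$.
Hence $n-r_j+1\ge n/(\beta+1)\ge m$.
Lemma~\ref{lem:trade} now shows that $\gamma\ge G_2(m)=\sqrt m$.
\end{proof}

\section{Tight Bounds in Two Dimensions}

From now on, mechanisms need not be strategyproof.

\begin{theorem}\label{thm:plane}
Fix $1<p<\infty$ and put $\bar p=\min\{p,2\}$.
For $\gamma\ge2$, the infimum of the robustness over all mechanisms in $\ell_p(\R^2)$ with gain at most $\gamma$ is
\[
 1+\Theta\bigl(\gamma^{-\bar p}\bigr),
\]
where the constants depend only on $p$.
The lower bound holds in every dimension $d\ge2$.
\end{theorem}

CM minimizes the social cost in the $\ell_1$ norm, whose unit ball is a square inscribed in the $\ell_p$ ball.
For the upper bound, we replace this square by a finer polygon.

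\subsection{Upper Bounds}

\begin{definition}[Polygonal Median]
For an integer $h\ge2$ and $0\le j<2h$, let $v_j$ be the $\ell_p$-unit vector at Euclidean angle $j\pi/h$.
Let $K$ be the convex hull of these vectors, and let $\|\cdot\|_K$ be the norm with unit ball $K$.
The mechanism $\PM_h$ returns the lexicographically smallest minimizer of $F_{\bx}(y)=\sum_i\|y-x_i\|_K$.
\end{definition}

If $v,v'$ are adjacent vertices of $K$ and $a,b\ge0$, then $\|av+bv'\|_K=a+b$.

\begin{lemma}[Exchange inequality]\label{lem:exchange}
Suppose that $y-z=av+bv'$, where $v,v'$ are adjacent vertices and $a,b\ge0$.
For every $x\in\R^2$ and $0\le\varepsilon\le a$,
\[
 \|y-\varepsilon v-x\|_K+\|z+\varepsilon v-x\|_K\le\|y-x\|_K+\|z-x\|_K.
\]
\end{lemma}

\begin{proof}
The polar of $K$ is a centrally symmetric polygon with edge normals $v_j$.
It is therefore a Minkowski sum of centered segments perpendicular to these vectors.
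Taking support functions gives $\|w\|_K=\sum_{j<h}\kappa_j|L_j(w)|$, where $\kappa_j\ge0$ and $L_j(w)=\det(v_j,w)$.
Since $v$ and $v'$ are adjacent, $L_j(v)L_j(v')\ge0$.
Thus $L_j(\varepsilon v)=\theta_jL_j(y-z)$ for some $\theta_j\in[0,1]$, and
\begin{align*}
 L_j(y-\varepsilon v-x)&=(1-\theta_j)L_j(y-x)+\theta_jL_j(z-x),\\
 L_j(z+\varepsilon v-x)&=\theta_jL_j(y-x)+(1-\theta_j)L_j(z-x).
\end{align*}
Apply the triangle inequality to both lines, multiply by $\kappa_j$, and sum over $j$.
\end{proof}

\begin{lemma}\label{lem:pm}
The gain of $\PM_h$ is at most $2^{|1/p-1/2|}/\sin\frac{\pi}{2h}$, which is at most $h$.
\end{lemma}

\begin{proof}
Let $v$ be a vertex making the smallest angle with $y-z$.
This angle is at most $\pi/(2h)$, so $y-z=av+bv'$ with $a>0$, $b\ge0$, and $v'$ adjacent to $v$.

Suppose that, for every member, $y-x_i$ is nonzero and makes an angle less than $\pi/(2h)$ with $y-z$.
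Its angle with $v$ is then less than $\pi/h$.
Hence $y-x_i=a_iv+b_iv_i'$ with $a_i>0$, $b_i\ge0$, and $v_i'$ adjacent to $v$.
Let $\varepsilon>0$ be the smallest of $a$ and the numbers $a_i$.
Every member satisfies
\[
 \|y-\varepsilon v-x_i\|_K=\|y-x_i\|_K-\varepsilon,\qquad
 \|z+\varepsilon v-x_i'\|_K\le\|z-x_i'\|_K+\varepsilon.
\]
Adding these relations and applying Lemma~\ref{lem:exchange} to each outsider gives
\[
 F_{\bx}(y-\varepsilon v)+F_{\bx'}(z+\varepsilon v)\le F_{\bx}(y)+F_{\bx'}(z).
\]
So $y-\varepsilon v$ minimizes $F_{\bx}$ and $z+\varepsilon v$ minimizes $F_{\bx'}$.
One of $v$ and $-v$ is lexicographically negative, which contradicts the tie-breaking rule.

Thus some member has $x_i=y$ or an angle of at least $\pi/(2h)$.
Her distance to the ray from $y$ through $z$ shows that $\|x_i-z\|_2\ge\sin\frac{\pi}{2h}\,\|x_i-y\|_2$.
Passing to the $\ell_p$ norm loses a factor of at most $2^{|1/p-1/2|}\le\sqrt2$.
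Finally, concavity of the sine on $[0,\pi/4]$ gives $\sin\frac{\pi}{2h}\ge\sqrt2/h$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:plane}]
Let $\mu$ be the least $\ell_p$ norm of a point on the boundary of $K$.
Then $\|w\|_p\le\|w\|_K\le\|w\|_p/\mu$ for all $w$, so $\PM_h$ is $(1/\mu)$-robust.
Adjacent vertices are at distance $O(1/h)$ and at angle at most $\pi/2$.
In particular, $\mu$ is bounded below by a positive absolute constant.

We use the standard smoothness estimate \cite[Section~1.e]{LT79}: for some constant $C_p$ and all vectors $a\ne0$ and $b$,
\[
 \tfrac12\bigl(\|a+b\|_p+\|a-b\|_p\bigr)\le\|a\|_p+C_p\|b\|_p^{\bar p}\|a\|_p^{1-\bar p}.
\]
Taking $a\pm b$ to be adjacent vertices shows that $1-\|a\|_p=O(h^{-\bar p})$ at the midpoint $a$ of each edge.
Along an edge, $1-\|\cdot\|_p$ is concave and nonnegative, so it is at most twice its midpoint value.
Hence $1/\mu=1+O(h^{-\bar p})$.
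Take $h=\lfloor\gamma\rfloor$ and apply Lemma~\ref{lem:pm}.
\end{proof}

For $p=2$, the proof gives robustness at most $1/\cos\frac{\pi}{2h}$ and gain at most $1/\sin\frac{\pi}{2h}$.

\subsection{Tightness}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:plane}]
We choose unit vectors $u,v$ and a linear isometry $\iota$ of $\ell_p(\R^d)$.
For $p\le2$, let $u=e_1$ and $v=e_2$, and let $\iota$ negate every coordinate except the second.
For $p>2$, let $u=2^{-1/p}(e_1-e_2)$ and $v=2^{-1/p}(e_1+e_2)$, and let $\iota$ swap the first two coordinates and negate the rest.
In both cases $\iota u=-u$, $\iota v=v$, and $w+\iota w\in\R v$ for every $w$.

The function $\omega(r)=\|v+ru\|_p-1$ is continuous and positive for $r>0$.
As $r\downarrow0$, it is asymptotic to $r^p/p$ in the first case and to $(p-1)r^2/2$ in the second.
So there are constants $0<A\le B$, depending only on $p$, with
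\begin{equation}\label{eq:omega}
 Ar^{\bar p}\le\omega(r)\le Br^{\bar p}\qquad(0<r\le1).
\end{equation}

Let $M$ be $\beta$-robust with gain at most $\gamma$, and fix any prediction.
Choose a rational $\sigma$ with $\beta/(1+\beta)<\sigma<1$.
Let $S$ consist of $\sigma n$ agents, where $n$ is chosen to make this number even.

Let $z$ be the output when $S$ reports $0$ and the others report $v$.
We claim that $z=0$.
If the others were located at $z$, they could all obtain cost zero by reporting $v$.
Since the gain is finite, the output is therefore still $z$ when they report $z$.
Robustness on that profile gives $\sigma\|z\|_p\le\beta(1-\sigma)\|z\|_p$, which proves the claim.

Now fix $r>0$, place half of $S$ at each of $ru$ and $-ru$, and place the others at $v$.
Let $y$ be the output.
Every member can obtain cost $r$ if they all report $0$, so some member has $\|y-x_i\|_p\le\gamma r$.
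Write $(y+\iota y)/2=tv$.
Since $x_i+\iota x_i=0$, we have $t\le\|y-x_i\|_p\le\gamma r$.
The social cost is convex and invariant under $\iota$, and $\sigma\ge1-\sigma$.
Therefore
\[
 \frac{\SC(\bx,y)}n\ge\sigma\|tv+ru\|_p+(1-\sigma)|1-t|
 \ge(1-\sigma)\bigl(1+\|tv+ru\|_p-t\bigr).
\]
By the triangle inequality, $\|tv+ru\|_p-t$ is nonincreasing in $t$.
It is thus at least its value $\gamma r\,\omega(1/\gamma)$ at $t=\gamma r$.
On the other hand, $\OPT(\bx)\le\SC(\bx,v)=\sigma n(1+\omega(r))$.
Applying robustness and letting $\sigma/(1-\sigma)\downarrow\beta$, we obtain
\[
 \beta^2\ge\frac{1+\gamma r\,\omega(1/\gamma)}{1+\omega(r)}.
\]
Choose $\eta\in(0,1)$ with $B\eta^{\bar p-1}=A/2$, and set $r=\eta/\gamma$.
By \eqref{eq:omega},
\[
 \beta^2\ge\frac{1+A\eta\gamma^{-\bar p}}{1+\frac12A\eta\gamma^{-\bar p}},
\]
so $\beta\ge1+\Omega(\gamma^{-\bar p})$.
\end{proof}

In particular, a mechanism that always returns an optimal location has infinite gain when $d\ge2$ and $1<p<\infty$.

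\section{Dimension-Independent Bounds}\label{sec:net}

We now work in an arbitrary proper metric space $(X,\rho)$.

\begin{theorem}\label{thm:net}
For every $c\in[0,1)$ and $\gamma\ge9$, there is an anonymous mechanism on $X$ with gain at most $\gamma$ and robustness at most
\[
 1+\frac{8\gamma}{9(1-c)}.
\]
If $c(3\gamma-34)\ge27$, its social cost never exceeds that of the prediction, so it is $1$-consistent.
\end{theorem}

The choice $(c,\gamma)=(0,9)$ gives gain and robustness at most $9$.
It needs no prediction, since any fixed point can serve as $\hf$.
The choice $(c,\gamma)=(1/2,30)$ gives consistency $1$ and robustness below $55$.

\subsection{Net Voting Mechanism}

For $j\in\Z$, let $s_j=(28/27)^j$.
Put $w(\hf)=3\gamma-7\ge20$, and put $w(y)=20$ for every other point $y$.

\begin{lemma}\label{lem:nets}
There are sets $Y_j\subseteq X$, $j\in\Z$, with $\hf\in Y_{j+1}\subseteq Y_j$ and the following properties.
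\begin{enumerate}
\item \emph{Separation:} distinct $u,v\in Y_j$ satisfy $\rho(u,v)\ge\max\{w(u),w(v)\}s_j$.
\item \emph{Covering:} every $x\in X$ has some $u\in Y_j$ with $\rho(x,u)\le w(u)s_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a positive integer $L$, and put $Y_j^L=\{\hf\}$ for $j>L$.
For $j=L,L-1,\dots$, extend $Y_{j+1}^L$ to a maximal set $Y_j^L$ satisfying separation at level $j$.
Every point outside $Y_j^L$ has $w=20$, so maximality gives covering at that level.

A proper space is separable, so every sequence of closed sets in it has a subsequence that converges in the Kuratowski sense.
By diagonalization, we may assume that $Y_j^L$ converges to a set $Y_j$ for every $j$ as $L\to\infty$.
That is, every point of $Y_j$ is a limit of points of $Y_j^L$, and every cluster point of such a sequence lies in $Y_j$.
Nesting and separation pass to the limit, where $\hf$ is approximated by itself.
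For covering, let $u_L\in Y_j^L$ cover $x$.
If $u_L=\hf$ for some $L$, we are done.
Otherwise the points $u_L$ lie in the compact ball $B(x,20s_j)$, and any cluster point covers $x$.
\end{proof}

Fix these sets and a linear order on $X$, independently of the reports.
Add a level $-\infty$ with $Y_{-\infty}=X$ and $s_{-\infty}=0$.
A \emph{candidate} is a pair $(j,y)$ with $y\in Y_j$.
Candidates are ordered first by increasing level and then by the order on $X$.
A \emph{quorum} is a set of more than $(1+c)n/2$ agents, so any two quorums intersect.

\begin{definition}[Net Voting]
A point $x$ \emph{approves} the candidate $(j,y)$ if
\begin{equation}\label{eq:approve}
 \rho(x,y)\le(w(y)+7)s_j
 \qquad\text{and}\qquad
 \rho(x,u)\ge3s_j\ \text{ for all }u\in Y_j\setminus\{y\}.
\end{equation}
The mechanism $\NV_{c,\gamma}$ finds the first candidate $(j,y)$ approved by the reports of a quorum and returns $y$.
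We call $R=(w(y)+7)s_j\le3\gamma s_j$ the \emph{radius} of the outcome.
\end{definition}

At level $-\infty$, a point approves only itself.
The next lemma shows that nearby points can still agree at finite levels, despite the second condition in \eqref{eq:approve}.

\begin{lemma}\label{lem:approve}
\leavevmode
\begin{enumerate}
\item For every candidate $(j,y)$, all points of $B(y,(w(y)-3)s_j)$ approve $(j,y)$.
\item For every $j\in\Z$ and $a\in X$, all points of $B(a,7s_j)$ approve a common candidate of level $j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Every other point of $Y_j$ is at distance at least $w(y)s_j$ from $y$, so the first part follows from the triangle inequality.

For the second part, suppose that some point of the ball is at distance less than $3s_j$ from some $y\in Y_j$.
The whole ball then lies within $17s_j\le(w(y)-3)s_j$ of $y$, and the first part applies.
Otherwise the second condition in \eqref{eq:approve} holds throughout the ball for every $y\in Y_j$.
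A point $y\in Y_j$ that covers $a$ satisfies the first condition as well.
\end{proof}

We check that the mechanism is well defined.
If a quorum reports one point, that point wins at level $-\infty$.
Otherwise, the reports of each of the finitely many quorums have positive diameter.
The points approving a candidate of level $j$ have diameter at most $6\gamma s_j$, so the levels at which a quorum agrees are bounded below.
Such levels exist by Lemma~\ref{lem:approve}.
At each of them, separation and properness ensure that a report approves only finitely many candidates.
Thus there is a first candidate approved by a quorum.
The mechanism only counts approvals, so it is anonymous.

\subsection{Upper Bounds}

The winning quorum lies in $B(y,R)$.
No quorum fits in a much smaller ball.

\begin{lemma}\label{lem:radius}
If the reports of some quorum lie in a ball of radius $r$, then the radius of the outcome satisfies $R\le\frac{4\gamma}{9}r$.
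\end{lemma}

\begin{proof}
If the winning level is $-\infty$, then $R=0$.
If it is $j\in\Z$, no candidate of level $j-1$ is approved by a quorum.
Lemma~\ref{lem:approve} then gives $r>7s_{j-1}=\frac{27}{4}s_j$, and so $R\le3\gamma s_j\le\frac{4\gamma}{9}r$.
\end{proof}

\begin{proof}[Proof of the gain bound in Theorem~\ref{thm:net}]
Let $(j,y)$ win on the true profile, with radius $R$, and let $(j',z)$ win on the manipulated profile.

Suppose first that $(j,y)$ precedes $(j',z)$.
The manipulation then deprives $(j,y)$ of its quorum, so the true location of some member $i$ approves $(j,y)$.
Since $z\in Y_{j'}\subseteq Y_j$ and $z\ne y$, the two conditions in \eqref{eq:approve} give
\[
 \rho(x_i,y)\le3\gamma s_j\le\gamma\,\rho(x_i,z).
\]

Suppose instead that $(j',z)$ precedes $(j,y)$.
Let $i$ be a member whose true location is farthest from $z$, and put $t=\rho(x_i,z)$.
The candidate $(j',z)$ has a quorum only after the manipulation, so the true location of some member does not approve it.
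Lemma~\ref{lem:approve} gives $t>(w(z)-3)s_{j'}$.
Put $r=\frac{27}{17}t$.
Since $w(z)\ge20$,
\[
 (w(z)+7)s_{j'}\le\tfrac{27}{17}(w(z)-3)s_{j'}\le r.
\]
Let $Q'$ be a quorum that approves $(j',z)$ after the manipulation.
Its outsiders lie within $r$ of $z$ by this inequality, and its members truly lie within $t\le r$ of $z$.
So the \emph{true} locations of $Q'$ lie in $B(z,r)$.
Lemma~\ref{lem:radius}, applied to the true profile, gives $R\le\frac{4\gamma}{9}r=\frac{12\gamma}{17}t$.
Moreover, $Q'$ shares an agent with the truthful winning quorum, so $\rho(y,z)\le R+r$.
Therefore
\[
 \rho(x_i,y)\le t+r+R\le\frac{44+12\gamma}{17}\,t\le\gamma\,\rho(x_i,z),
\]
where the last step uses $5\gamma\ge44$.
\end{proof}

\begin{proof}[Proof of robustness and consistency in Theorem~\ref{thm:net}]
Let $(j,y)$ win with radius $R$ and quorum $Q$, and let $f$ be an optimal location.
Since $|Q|>n/2$, we can match each agent $i\notin Q$ to a different agent $i'\in Q$.
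Then $\rho(x_i,y)\le\rho(x_i,f)+\rho(x_{i'},f)+R$, while each agent in $Q$ pays at most $R$.
Summing gives
\[
 \SC(\bx,y)\le\OPT(\bx)+nR.
\]
Let $r$ be the least radius for which $B(f,r)$ contains a quorum.
The agents at distance less than $r$ from $f$ do not form a quorum, so $\OPT(\bx)\ge\frac{1-c}{2}nr$.
By Lemma~\ref{lem:radius},
\[
 nR\le\frac{4\gamma}{9}nr\le\frac{8\gamma}{9(1-c)}\OPT(\bx),
\]
which proves the robustness bound.

Now assume that $c(3\gamma-34)\ge27$, or equivalently $27(1+c)\le c(3\gamma-7)$.
There is nothing to prove if $y=\hf$.
Otherwise $R=27s_j$, and separation gives $D=\rho(y,\hf)\ge(3\gamma-7)s_j$.
Hence $R\le\frac{c}{1+c}D$.
The difference $\rho(x_i,\hf)-\rho(x_i,y)$ is at least $D-2R$ for $i\in Q$ and at least $-D$ for every other agent.
Consequently,
\[
 \SC(\bx,\hf)-\SC(\bx,y)\ge2|Q|(D-R)-nD\ge(1+c)n\cdot\frac{D}{1+c}-nD=0.\qedhere
\]
\end{proof}

\section{Conclusion}

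The efficiency of CMP is dimension-independent, but its coalition gain grows as $d^{1/p}$.
In Euclidean space, every anonymous strategyproof mechanism with finite robustness has gain at least $\sqrt d$.
Allowing individuals a constant gain makes it possible to hold every coalition to the same constant, with a constant approximation ratio, in every proper metric space.
In the plane, we also determined the order of the trade-off between gain and robustness.

Several questions remain open.
We proved Theorem~\ref{thm:sp} only for anonymous mechanisms and $p=2$.
We do not know the least gain compatible with finite robustness in all proper spaces, or whether net voting can be implemented in time polynomial in $d$.
Finally, it would be interesting to decide whether robustness $1+\varepsilon$ is possible in every dimension with a gain that depends only on $\varepsilon$ and $p$.

\end{document}
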